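# The Worst-Case Strength of Oriented Multicut Inequalities for the (Capacitated) Sequential Ordering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford and Salazar-González strengthened the multi-commodity flow formulation of the *sequential ordering problem* (SOP). Their formulation MCF3 implies a *metric inequality* for every oriented semi-metric, and from these they extracted the *oriented multicut* inequalities. We determine how much is lost in this step. For any precedences on $n$ nodes, the oriented multicut inequalities and the degree equations imply every metric inequality up to a factor $O(\sqrt{n\log\log n})$. This order is best possible. We construct instances, with a single precedence chain and asymmetric metric costs, on which MCF3 is exact but the multicut bound is too small by a factor $\Omega(\sqrt{n\log\log n})$. The loss persists if arbitrary nodes may be deleted from the multicuts and every right-hand side is raised to its largest valid value. For symmetric metrics the worst-case factor is $\Theta(\log n)$. The asymmetric bounds on metric inequalities extend to the capacitated problem.

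**Keywords:** sequential ordering, multi-commodity flows, oriented multicuts, metric inequalities, worst-case analysis.

## 1 Introduction

An instance of the *sequential ordering problem* (SOP) consists of a node set $V=\{1,\dots,n\}$, arc costs $c$ and an acyclic precedence relation, in which node 1 comes first and node $n$ comes last. A Hamiltonian path is *feasible* if it respects the precedences. One seeks a feasible path of least cost.

Letchford & Salazar [19] obtained lower bounds for the SOP in two steps. First, they added valid equations to a *multi-commodity flow* (MCF) formulation, which gave the models MCF3 and MCF4. Second, they projected MCF3 onto the arc variables. Among the metric inequalities satisfied by the projection, they singled out those defined by *oriented multicuts* (OM). These, and their variants, subsume many earlier cutting planes.

The flow models are large, so one would like to work with the cutting planes alone. We show how far this can succeed. Write
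$$\gamma(n)=\sqrt{n\log\log n}.$$

- For arbitrary precedences, a non-negative point that satisfies the degree equations and the OM inequalities satisfies every metric inequality up to a factor $O(\gamma(n))$ (Theorem 3).
- For every large $n$, there is an instance with one precedence chain and metric costs on which MCF3 is exact and the OM bound is too small by a factor $\Omega(\gamma(n))$. Deleting nodes from the multicuts and raising right-hand sides does not help. In particular, the instance defeats all the explicit SOP inequalities listed in [19] at once (Theorem 4).
- On instances with one chain and metric costs, the worst-case integrality ratio of these cutting planes is therefore $\Theta(\gamma(n))$, while that of MCF3 is bounded (Corollary 1).

Section 2 reviews the literature. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 treats the capacitated problem, and Section 6 concludes.

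Our notation follows [19] where possible. The transitive reduction of the precedence relation is $B^-$, and $\mathcal D$ is the family of dipaths from 1 to $n$ in $(V,B^-)$. The arc set $A$ is that of the complete digraph, less the arcs that reverse a precedence or join the ends of a precedence outside $B^-$. Thus every linear extension of the precedences is a feasible path. We write $A(S,T)$ for the arcs from $S$ to $T$, and OPT for the optimal cost. In a *chain instance*, the nodes of one dipath $D\in\mathcal D$ must be visited in order. All other nodes are *free*, meaning that they need only lie between 1 and $n$.

A *metric* is a non-negative function $\mu$ on ordered pairs that vanishes on the diagonal and obeys the triangle inequality. It need not be symmetric. Costs are *metric* if they are the restriction of a metric on $V$.

A *ranking* of a set is a real function $r$ on it, and a *partial ranking* may leave elements unranked. A pair $(u,v)$ *ascends* if both ends are ranked and $r(u)<r(v)$. For a vector $w$ indexed by pairs, $w[r]$ is the total weight of the ascending pairs, and $|w|$ is the total weight of all pairs. A walk $P$ is identified with the vector that counts its steps, so it has length $\mu\cdot P$ and $P[r]$ ascents. Deleting a ranked node from a walk never increases the number of ascents.

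## 2 Literature Review

We cover the SOP in Subsection 2.1, its capacitated version in Subsection 2.2, and the relevant results on metrics in Subsection 2.3.

### 2.1 Formulations and inequalities for the SOP

All relaxations below have variables $x_a\ge0$ for $a\in A$. They include the *degree equations*, which make one unit leave each node other than $n$ and enter each node other than 1.

MCF3 also has a unit flow $f^b$ from $p$ to $q$ for each $b=(p,q)\in B^-$. Among its constraints are
$$\sum_{b\in D}f^b_a=x_a\qquad\forall a\in A,\ D\in\mathcal D.$$
MCF4 adds further equations. Since $\mu\cdot f^b\ge\mu_b$ for any metric $\mu$, both models imply the *metric inequalities*
$$\mu\cdot x\ge\mu\cdot D\qquad\forall D\in\mathcal D.\tag{1}$$

The ascending pairs of a ranking form an *oriented multicut* in the sense of Deza & Panteleeva [12], and their incidence vector is a metric. For such metrics, (1) gives the OM inequalities of [19]:
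$$x[r]\ge D[r]\qquad\text{for all }D\in\mathcal D\text{ and all rankings }r\text{ of }V.\tag{2}$$
They imply the subtour elimination inequalities $x(A(S,V\setminus S))\ge1$ for $\emptyset\ne S\subseteq V\setminus\{1,n\}$.

Several other families arise by deleting nodes from a multicut. To cover them all, we define the *tightened multicut* (TM) inequalities
$$x[r]\ge\beta(r):=\min\{P[r]:P\text{ a feasible path}\}\qquad\text{for all partial rankings }r.\tag{3}$$
By definition, these dominate every valid inequality with the same left-hand side. They therefore imply:

- the simple $(\pi,\sigma)$, P-to-Q and precedence-forcing inequalities (see Balas *et al.* [2]);
- the odd dipath inequalities of Gouveia & Ruthmair [16];
- the OM and generalised strengthened dicut inequalities of [19].

On chain instances they also imply the precedence-cycle-breaking inequalities of [2]. Indeed, if disjoint sets precede one another cyclically, then the chain leaves one of them twice, and Proposition 3 of [19] applies.

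Let $z_{\rm OM}$ and $z_{\rm TM}$ be the bounds obtained from non-negativity and the degree equations together with (2) and (3), respectively. Let $z_3$ and $z_4$ be the LP bounds of MCF3 and MCF4. Then
$$z_{\rm OM}\le z_{\rm TM}\le{\rm OPT}\qquad\text{and}\qquad z_{\rm OM}\le z_3\le z_4\le{\rm OPT}.$$

Further flow models and projections appear in Gouveia *et al.* [15]. We compare families of inequalities by a worst-case ratio, as Goemans [14] did for the travelling salesman problem. We know of no earlier analysis of this kind for oriented multicuts.

### 2.2 The CSOP

In the capacitated problem (CSOP) of Hernández & Salazar [17], each $b=(p,q)\in B^-$ has a weight $d_b\ge0$, which is carried from $p$ to $q$. The load may never exceed $Q$. The weakest capacitated model in [19], MCF1C, contains the constraints $\sum_b d_bf_a^b\le Qx_a$. It therefore implies
$$Q\,\mu\cdot x\ge\mu\cdot d\qquad\text{for all metrics }\mu.\tag{4}$$

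The special cases $Qx[r]\ge d[r]$ are the *fractional capacitated oriented multicut* (FCOM) inequalities. MCF1C also implies the *multistar* inequalities [19]
$$Q\,x(A(S,V\setminus S))\ge d(B^-(S,V\setminus S))+\sum_{(i,j)\in A(V\setminus S,S)}d(\tilde B(S,i,j))\,x_{ij}.\tag{5}$$
Here $B^-(S,V\setminus S)$ is the set of commodities leaving $S$. The set $\tilde B(S,i,j)$ consists of the commodities from $i$ to a node outside $S$ and those from a node of $S$ to $j$.

### 2.3 Metrics, cuts and paths

We use two known theorems.

**Theorem 1 (Köhne, Traub & Vygen [18], building on [22])** *There is a constant $\rho$ with the following property. If $x\ge0$ satisfies the degree equations and the subtour elimination inequalities, and $\mu$ is a metric, then some Hamiltonian path $P$ from 1 to $n$ in the complete digraph has $\mu\cdot P\le\rho\,\mu\cdot x$. The path need not respect the precedences.*

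**Theorem 2 (Bourgain [5]; see [20])** *For every symmetric metric $\mu$ on $n$ points, some non-negative combination $\nu$ of undirected cut metrics satisfies $\mu\le\nu\le O(\log n)\,\mu$.*

Oriented multicuts do not generate the cone of all metrics on four or more points [11]. Quantitative work has concentrated on the directed flow-cut gap, in which *any* arc set may be cut. That gap is $\tilde\Omega(n^{1/7})$ [10] and $\tilde O(n^{11/23})$ [1], and the upper bound was recently improved [4]. The gap that we find for oriented multicuts is polynomially larger, even though our capacities must satisfy the degree equations.

The factor $\log\log n$ comes from the *triangle-cast* pattern, in which $s_i$ is to be separated from $t_j$ whenever $i\le j$. Chekuri *et al.* [7] proved a logarithmic flow-cut bound for this pattern; see also Chekuri & Madan [8]. We need doubly logarithmic estimates (Lemmas 1 and 3). They serve only as tools here, and we prove them in full.

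## 3 What the OM Inequalities Guarantee

A single oriented multicut can cheaply separate all long commodities whose origins lie on a short path. Subsection 3.1 gives the lemma behind this fact, and the next two subsections draw the consequences.

### 3.1 Separating many commodities at once

The following proof uses exponential thresholds, as in Bartal [3]. They need only cope with logarithmically many levels, which produces a double logarithm, much as in Seymour [21]. The stopping rule resembles the "between thresholds" test of Bun *et al.* [6].

**Lemma 1** *Let $\mu$ be a metric on $V$. Let $(s_1,t_1),\dots,(s_k,t_k)$ be pairs, possibly sharing nodes, with $\mu(s_i,t_j)\ge1$ whenever $i\le j$. There is a random ranking under which all $k$ pairs ascend and*
$$\Pr\big(r(u)<r(v)\big)\le\alpha(k)\,\mu(u,v)\qquad\forall u,v\in V,$$
*where $\alpha(k)=10\ln(1+\lceil\log_2(k+1)\rceil)$.*

**Proof.** Put $\ell=\lceil\log_2(k+1)\rceil$ and $\lambda=2\ln(\ell+1)$. Take a binary search tree on the keys $1,\dots,k$ with at most $\ell$ keys on each branch. For each key $j$, independently draw $\theta_j\in(0,1/2)$ such that
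$$G(y):=\Pr(\theta_j\ge y)=\frac{e^{\lambda(1/2-y)}-1}{\ell}\qquad(0\le y\le1/2).$$
The function $\ln(G+1/\ell)$ is $\lambda$-Lipschitz on the whole real line.

For $v\in V$, let $\phi_v(j)=\min\{1,\min_{i\le j}\mu(s_i,v)\}$. Send $v$ down the tree. At key $j$, it goes right if $\phi_v(j)>1/2+\theta_j$, goes left if $\phi_v(j)<1/2-\theta_j$, and otherwise stops with rank $j$. If it leaves the tree between keys $j$ and $j+1$, where $0\le j\le k$, its rank is $j+1/2$.

Node $s_i$ goes left at every key $j\ge i$ that it meets, and $t_i$ goes right at every key $j\le i$ that it meets. Hence $r(s_i)<i<r(t_i)$.

Now fix $u,v$ and let $\delta=\mu(u,v)$. We may assume that $\lambda\delta\le1$. If $r(u)<r(v)$, then the two nodes reach a common key $j$ at which either $u$ goes left and $v$ does not, or $u$ stops and $v$ goes right. Put $y_j=|\phi_u(j)-1/2|$. Since $\phi_v\le\phi_u+\delta$, both cases force $|\theta_j-y_j|\le\delta$. This event is independent of whether $u$ reaches $j$, and its probability is
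$$G(y_j-\delta)-G(y_j+\delta)\le(e^{\lambda\delta}-e^{-\lambda\delta})\big(G(y_j)+1/\ell\big)\le\tfrac52\lambda\delta\big(G(y_j)+1/\ell\big).$$
Node $u$ stops at most once and reaches at most $\ell$ keys, so
$$\sum_j\Pr(u\text{ reaches }j)\big(G(y_j)+1/\ell\big)\le2.$$
The required probability is therefore at most $5\lambda\delta$. $\square$

### 3.2 Arbitrary precedences

We allow weighted commodities, for later use with the CSOP.

**Theorem 3** *Let $x\ge0$ satisfy the degree equations and (2). Let $d\in\mathbb R_+^{B^-}$ satisfy $d[r]\le x[r]$ for all rankings $r$. Then, for every metric $\mu$,*
$$\mu\cdot d\le O(\gamma(n))\,\mu\cdot x.$$
*In particular, $\mu\cdot D\le O(\gamma(n))\,\mu\cdot x$ for all $D\in\mathcal D$.*

**Proof.** Let $(p,q)\in B^-$. For $0\le\theta<\mu(p,q)$, the set $S_\theta=\{v:\mu(p,v)\le\theta\}$ contains $p$ but not $q$. By (2), at least one unit of $x$ leaves it. An arc $a$ leaves $S_\theta$ only for $\theta$ in an interval of length at most $\mu_a$. Integration gives $\mu(p,q)\le\mu\cdot x$. This settles the case $\mu\cdot x=0$. Otherwise, scale $\mu$ so that $\mu\cdot x=1$. All commodities then have length at most 1.

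For $0<\delta\le1$, let $N(\delta)$ be the total weight of the commodities of length at least $\delta$. Ranking one node below all others shows that the commodities leaving it weigh at most 1. Hence $N(\delta)\le n$.

Cut the path of Theorem 1 greedily into at most $1+2\rho/\delta$ node-disjoint subpaths, each of length at most $\delta/2$. Fix one subpath. List the commodities of length at least $\delta$ that start on it as $(s_1,t_1),\dots,(s_k,t_k)$, with their origins in reverse path order. For $i\le j$ we have $\mu(s_j,s_i)\le\delta/2$, and so $\mu(s_i,t_j)\ge\delta/2$.

Lemma 1, applied to $2\mu/\delta$, gives a ranking under which all these commodities ascend and $x[r]\le2\alpha(n^2)/\delta$. This also bounds their total weight. Summing over the subpaths, we obtain
$$N(\delta)\le K/\delta^2,\qquad\text{where }K=(2+4\rho)\,\alpha(n^2)=O(\log\log n).$$
Consequently,
$$\mu\cdot d=\int_0^1N(\delta)\,\mathrm d\delta\le\int_0^\infty\min\{n,K/\delta^2\}\,\mathrm d\delta=2\sqrt{Kn}.\qquad\square$$

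### 3.3 Chain instances

For one chain, Theorem 3 bounds the integrality ratio. We merge two paths through their strong components, an argument also used by Christalla & Traub [9, Lemma 2.4].

**Proposition 1** *Consider a chain instance with chain $D$ and metric costs. If $x\ge0$ satisfies the degree equations and (2), then*
$${\rm OPT}\le3\,(c\cdot D+\rho\,c\cdot x).$$
*Hence ${\rm OPT}\le3(1+\rho)z_3$ and ${\rm OPT}\le O(\gamma(n))\,z_{\rm OM}$.*

**Proof.** Let $P$ be given by Theorem 1. The strong components of $P\cup D$ are intervals of $P$. The chain meets each of them in a possibly empty interval, and it visits them in the same order as $P$.

Follow $P$. At the last node of each component met by $D$, make a detour: go to the first node of $D$ in the component, follow $D$ within the component, and return. Each of the two connections costs at most the total cost of the arcs of $P$ and $D$ inside the component.

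The resulting walk costs at most $3(c\cdot P+c\cdot D)$. It visits every node and contains $D$ as a subsequence, so it can be shortcut to a feasible path. The last two claims follow from (1) and Theorem 3. $\square$

## 4 A Matching Lower Bound

We first reduce the task to the construction of a circulation and a closed walk. We then build an auxiliary metric, which supplies the factor $\log\log n$, and combine it with a gadget that supplies the factor $\sqrt n$.

### 4.1 From circulations to SOP instances

A *template* consists of:

- a metric $\mu$ on a finite set $U$ with $|U|\ge2$;
- a non-negative integer circulation $w$ on pairs of distinct points, whose support is strongly connected on $U$;
- a closed walk $C$ in $U$, with consecutive points distinct, such that $C[r]\le w[r]$ for every ranking $r$ of $U$.

The last condition mimics (2) only. Nevertheless, it is enough to obtain all of (3).

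**Lemma 2** *Given a template and an integer $n\ge27|w|$, there is a chain instance with $n$ nodes and metric costs such that*
$$z_3={\rm OPT}\ge\mu\cdot C\qquad\text{and}\qquad z_{\rm TM}\le4\,\mu\cdot w.$$
*The costs are symmetric if $\mu$ is.*

**Proof.** Splice an Euler tour of $w$ into $C$, and then double $w$. This gives a template in which $C=(u_0,\dots,u_m=u_0)$ visits every point. We use the new $w$ and $C$ from now on.

Let $w_u\ge2$ be the weight leaving $u$, and let $m_u$ be the number of steps of $C$ leaving $u$. Ranking $u$ below all other points shows that $m_u\le w_u$.

Create chain nodes $p_0,\dots,p_m$, with $p_i$ located at $u_i$. The first and last are the start and end nodes. At each $u$, place a cluster $F_u$ of $M_u\ge12w_u$ free nodes. At most $13|w|+1$ nodes are required, so we can make the total exactly $n$. Let $F$ be the set of all free nodes. The cost of an arc is the distance between the locations of its ends.

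A path that follows the chain can collect each cluster at no extra cost. Together with (1), this gives $z_3={\rm OPT}=\mu\cdot C$.

Define $x=x^{\rm ch}+x^{\rm ex}+x^{\rm in}$ as follows:

- $x^{\rm ch}$ puts $1/M_{u_i}$ on every arc from $p_i$ to $F_{u_i}$ (for $i<m$) and from $F_{u_i}$ to $p_i$ (for $i>0$);
- $x^{\rm ex}$ puts $2w_{uv}/(M_uM_v)$ on every arc from $F_u$ to $F_v$, for $u\ne v$;
- $x^{\rm in}$ puts $\kappa_u/(M_u-1)$ on every arc inside $F_u$, where $\kappa_u=1-(2w_u+m_u)/M_u\ge3/4$.

The degree equations hold. The cost is $2\mu\cdot w$, which is the stated bound in terms of the original $w$. It remains to prove that $x[r]\ge\beta(r)$ for every partial ranking $r$. We do this in three steps.

*Step 1: we may assume that all free nodes are ranked.* Let $R$ be the set of unranked free nodes. Extend $r$ to $r'$ by ranking them above everything else. Then $x[r']\le x[r]+|R|$.

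Take a feasible path attaining $\beta(r')$ and delete the nodes of $R$. Reinsert them one at a time as unranked nodes, each into an ascending step if one remains. This shows that $\beta(r)\le\max\{0,\beta(r')-|R|\}$. So the inequality for $r'$ implies the one for $r$.

*Step 2: all free nodes, with at most one exception, have the same rank.* Since $M_u\ge2m_u$, there is a feasible path in which the neighbours of each $p_i$ lie in $F_{u_i}$. Permute each cluster uniformly at random, and let $y$ be the expected incidence vector of the resulting path.

The vectors $x$ and $y$ agree on all arcs incident with chain nodes. By the degree equations, they also agree on the total flow from the exceptional node to the other free nodes, and on the total flow in the opposite direction. Hence $x[r]=y[r]\ge\beta(r)$.

*Step 3: all other cases.* We first show that
$$x^{\rm in}[r]+\tfrac12x^{\rm ex}[r]\ge1.\tag{6}$$

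Suppose that some $S\subset F$ with $2\le|S|\le|F|-2$ is ranked strictly below $F\setminus S$. If $S$ contains $t$ nodes of $F_u$, where $0<t<M_u$, then this cluster contributes at least
$$\frac34\cdot\frac{t(M_u-t)}{M_u-1}$$
to $x^{\rm in}[r]$. This is at least $3/4$, and it is at least 1 unless $t\in\{1,M_u-1\}$. So (6) holds unless $S$ differs in at most one node from a union $S'$ of clusters.

In that case $\emptyset\ne S'\ne F$, and at least one unit of $x^{\rm ex}/2$ leaves $S'$. Moving a single node loses at most $w_u/M_u\le1/12$ of this amount and gains at least $3/4$ from $x^{\rm in}$. Again (6) holds.

If no such $S$ exists, then, since Step 2 does not apply, $F$ has a unique lowest node and a unique highest node. The arcs of $x^{\rm in}$ that leave the former or enter the latter weigh at least $3/2-1/23$. This proves (6).

Now choose $f_u\in F_u$ uniformly and independently for each $u$, and form the walk
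$$P=(p_0,f_{u_0},f_{u_1},p_1,f_{u_1},f_{u_2},p_2,\dots,f_{u_m},p_m).$$
Its steps at chain nodes have $x^{\rm ch}[r]$ ascents in expectation. Its other steps have $C[\hat r]\le w[\hat r]$ ascents, where $\hat r(u)=r(f_u)$. Thus, whenever all free nodes are ranked,
$$\mathbb E\,P[r]\le x^{\rm ch}[r]+\tfrac12x^{\rm ex}[r].\tag{7}$$

Listing $F$ in non-increasing order of rank and closing the list gives a cycle with one ascent. Splice it into $P$ at $f_{u_0}$, and delete repeated occurrences of free nodes. The result is a feasible path with at most $P[r]+1$ ascents. By (6) and (7), $\beta(r)\le x[r]$. $\square$

### 4.2 An auxiliary metric

For functions $\phi,\psi:\{1,\dots,k\}\to[0,1]$, define the metric
$$\mu(\phi,\psi)=\max_j\,\max\{0,\psi(j)-\phi(j)\}.$$
For $0\le j\le k$, let $\eta_j$ be the indicator function of $\{1,\dots,j\}$. A ranking *separates* $j$ if $(\eta_{j-1},\eta_j)$ ascends. Note that $\mu(\eta_k,\phi)=\mu(\phi,\eta_0)=0$ for all $\phi$.

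**Lemma 3** *For every integer $h\ge1$, there exist an integer $k$, a finite set $X$ of such functions containing $\eta_0,\dots,\eta_k$, positive integers $d_1,\dots,d_k$ with sum $\Delta$, and positive integer weights $w$ on the ordered pairs of distinct members of $X$, such that*
$$\sum_{j:\ r\text{ separates }j}d_j\le w[r]\qquad\text{for all rankings }r\text{ of }X,\tag{8}$$
$$\mu\cdot w\le18\Delta/h,\qquad\Delta\le|w|\le2^{2^{40h}}.$$

**Proof.** Put $\Lambda=32^{5h+2}$, $R=4^\Lambda$ and $k=3R$. For $g\in\{32,32^2,\dots,32^{4h+2}\}$ and integers $0\le a\le k$ and $0\le t\le3\Lambda$, define a function $\phi_{g,a,t}$ as follows. Its value is 1 for $j\le a$. For $j>a$, its value is
$$\frac{t-\log_2(j-a)}{gh},$$
truncated to $[0,1]$. Let $X$ consist of these functions and the $\eta_j$. We have $gh\le\Lambda$ and $|X|\le k^2$.

We claim that no random ranking of $X$ satisfies both
$$\Pr\big(r(\phi)<r(\psi)\big)\le\tfrac h8\,\mu(\phi,\psi)\quad\forall\phi,\psi,\qquad\qquad\Pr(r\text{ separates }j)\ge\tfrac34\quad\forall j.\tag{9}$$
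Suppose that one does. Then it is almost surely *monotone*: $\phi\ge\psi$ implies $r(\phi)\ge r(\psi)$. Steps 1 and 2 derive a contradiction, and Step 3 deduces the lemma.

*Step 1: thresholds.* Consider an interval $I=(a,b]\subseteq(0,k]$ with integer ends and length $2^s$, where $s\in\{0,\dots,2\Lambda\}$. Define
$$T_g(I)=\min\{t\ge s:r(\phi_{g,a,t})\ge r(\eta_b)\},\qquad e_g(I)=\frac{T_g(I)-s}{g}.$$
Since $\phi_{g,a,s+gh}\ge\eta_b$, we have $0\le e_g(I)\le h$.

Let $I'=(a',b']$ be another such interval, of length $2^{s'}$. If $I\subseteq I'$, then $\phi_{g,a,t}\ge\phi_{g,a',t}$ and $\eta_b\le\eta_{b'}$. Hence
$$T_g(I)\le T_g(I').\tag{10}$$

If $I$ lies in the right half of $I'$, and $g'=32g\le32^{4h+2}$, then moreover
$$e_{g'}(I)\le e_g(I')+\frac1g+\frac{s'-s}{g'}.\tag{11}$$
To see this, call the right-hand side $E$. We may assume that $E<h$. Then $t=s+g'E$ is an integer not exceeding $3\Lambda$. For $j>a$, put $y=\log_2(j-a)-s'+1$. As $j-a'\ge\max\{j-a,2^{s'-1}\}$, we have
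$$\frac{T_g(I')-\log_2(j-a')}{g}\le e_g(I')+\frac{1-\max\{y,0\}}{g}\le e_g(I')+\frac1g+\frac{1-y}{g'}=\frac{t-\log_2(j-a)}{g'}.$$
So $\phi_{g',a,t}\ge\phi_{g,a',T_g(I')}$. The rank of the latter function is at least $r(\eta_{b'})\ge r(\eta_b)$, and (11) follows.

*Step 2: the average threshold falls.* Choose $a\in\{R+1,\dots,2R\}$ and $s\in\{1,\dots,\Lambda\}$ uniformly, independently of each other and of $r$. Put $I_1=(a,a+2^s]$ and $\bar e_g=\mathbb E\,e_g(I_1)$.

Fix $g\le32^{4h+1}$. With $o=a+2^{s-1}$, define
$$I_0=(o,\,a+2^s],\qquad I_2=(a,\,a+2^{s+g}],\qquad I_3=(o-2^{s+g},\,o+2^{s+g}].$$
Each is obtained from $I_1$ by shifting the exponent of its length by a fixed amount of at most $g+1$, and its left end by an amount of at most $2^{\Lambda+g}$ that depends only on $s$. Its distribution is therefore within total variation distance
$$\frac{g+1}{\Lambda}+\frac{2^{\Lambda+g}}{R}\le\frac1{24h}$$
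of that of $I_1$. Replacing $I_1$ by any of them changes the mean of $e_g$ or $e_{32g}$ by at most $1/24$.

Write $e_i=e_g(I_i)$. The interval $I_0$ lies in the right halves of both $I_1$ and $I_3$. Also $I_2\subseteq I_3$, so (10) gives $e_3-e_2+1/g\ge0$. By (11),
$$e_{32g}(I_0)\le\min\{e_1,e_3\}+\frac1g+\frac{g+2}{32g}\le\min\{e_1,e_2\}+(e_3-e_2)+\frac2g+\frac{g+2}{32g}.$$
The last two terms sum to at most $1/8$. If $T_g(I_1)=T_g(I_2)$, then $e_2=e_1-1$. Taking expectations, with three errors of at most $1/24$ each, we obtain
$$\bar e_{32g}\le\bar e_g+\tfrac14-\Pr\big(T_g(I_1)=T_g(I_2)\big).\tag{12}$$

We next bound this probability. Fix $a$, and call $t$ a *jump* if $r(\phi_{g,a,t-1})<r(\phi_{g,a,t})$. By (9), each $t$ is a jump with probability at most $1/(8g)$. Only values $t\le\Lambda+g+gh\le2\Lambda$ matter, and the expected number of jumps among them is at most $\Lambda/(4g)$.

Let $b$ be the right end of $I_2$. We have $\phi_{g,a,s+g}\le\eta_{b-1}$. So, if $r$ separates $b$, then $T_g(I_2)>s+g$, and $T_g(I_2)$ is a jump.

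By (10), $T_g((a,a+2^s])$ is non-decreasing in $s$. Hence, for any given $t$, at most $g$ values of $s$ satisfy $T_g(I_1)<T_g(I_2)=t$. It follows that
$$\Pr\big(T_g(I_1)\ne T_g(I_2)\big)\le\Pr(r\text{ does not separate }b)+\frac g\Lambda\cdot\frac\Lambda{4g}\le\frac12.$$

Now (12) gives $\bar e_{32g}\le\bar e_g-1/4$ for $4h+1$ successive values of $g$. This contradicts $0\le\bar e_g\le h$, and proves the claim.

*Step 3: duality and rounding.* Minimise $\mu\cdot w$ over real $w,d\ge0$ subject to (8) and $\sum_jd_j=1$. One ranking for each weak order on $X$ suffices, so this is a finite LP. Let $v$ be its value.

By duality, the rankings can be given weights $y_r\ge0$ with two properties. Those under which $(\phi,\psi)$ ascends weigh at most $\mu(\phi,\psi)$ in total. Those that separate any given $j$ weigh at least $v$. In particular, all rankings of positive weight are monotone.

Suppose that $v\ge16/h$. Select each ranking independently with probability $1-e^{-2y_r/v}$, and add the selected rankings together. A pair $(\phi,\psi)$ ascends under the sum with probability at most $2\mu(\phi,\psi)/v$. By monotonicity, the sum separates each $j$ with probability at least $1-e^{-2}$. This gives (9), a contradiction. Hence $v<16/h$.

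Finally, put $Z=h|X|^2$. In an optimal solution, replace $d_j$ by $\lfloor Zd_j\rfloor+1$, and replace $w_{\phi\psi}$ by $\min\{Z,\lceil Zw_{\phi\psi}\rceil\}+1$. Condition (8) is preserved, because $\sum_j\lfloor Zd_j\rfloor\le Z$ and the unit added to $d_j$ is covered by the unit added to the pair $(\eta_{j-1},\eta_j)$. The new values satisfy
$$\Delta\ge Z,\qquad\mu\cdot w\le\frac{16Z}h+2|X|^2=\frac{18Z}h,\qquad|w|\le2hk^8\le2^{32\Lambda}\le2^{2^{40h}}.$$
Applying (8) to a ranking that separates every $j$ gives $\Delta\le|w|$. $\square$

### 4.3 The main construction

Our gadget is a sparse version of the standard example of a poset of large dimension (Dushnik & Miller [13]). A *crown* of order $W$ has points $s_i,t_i$ for $1\le i\le W$ and $a_i,b_i$ for $1\le i<W$. Its *links* are
$$s_i\to a_i\to t_{i+1},\qquad s_{i+1}\to b_i\to t_i,\qquad a_i\to a_{i+1},\qquad b_{i+1}\to b_i,$$
for all indices for which the points exist. There are at most $6W$ links. They lead from $s_i$ to $t_j$ if and only if $i\ne j$.

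**Lemma 4** *If $\nu$ of the pairs $(s_i,t_i)$ ascend under a ranking, then at least $\nu-1$ links ascend.*

**Proof.** Let $i<j$ be consecutive among the indices of the ascending pairs. Consider the dipaths
$$s_i,a_i,\dots,a_{j-1},t_j\qquad\text{and}\qquad s_j,b_{j-1},\dots,b_i,t_i.$$
If neither has an ascent, then $r(s_i)\ge r(t_j)>r(s_j)\ge r(t_i)>r(s_i)$, which is impossible. Different consecutive pairs of indices use disjoint sets of links. $\square$

**Theorem 4** *For every sufficiently large $n$, there is a chain instance with $n$ nodes and metric costs such that ${\rm OPT}>0$ and*
$$z_3=z_4={\rm OPT}\ge\Omega(\gamma(n))\,z_{\rm TM}.$$

**Proof.** Put
$$h=\Big\lfloor\frac{\log_2\log_2n-2}{40}\Big\rfloor,\qquad W=\Big\lfloor\sqrt{\frac n{4320h}}\Big\rfloor,$$
and take $X$, $d$, $\Delta$ and $w$ from Lemma 3. For large $n$, we have $\Delta\le|w|\le n^{1/4}\le W$. Let $J=\lceil Wh/\Delta\rceil$ and $L=J\Delta$, so that $Wh\le L\le2Wh$. We construct a template.

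*The points.* Take a *spine* $y_0,\dots,y_L$, and crowns of order $W$ numbered $1,\dots,L$. Add $J$ copies of $X$. In copy $q$, identify $\eta_j$ with the spine point of index $(q-1)\Delta+d_1+\dots+d_j$. Each copy thus spans $\Delta$ steps of the spine.

*The circulation.* For a sequence $\sigma$ of crown points, let $\sigma^l$ be its copy in crown $l$. Define the closed walk
$${\rm lap}(\sigma)=(y_L,\sigma^L,y_{L-1},\sigma^{L-1},\dots,y_1,\sigma^1,y_0,y_L).$$
Let $w^*$ be the sum of the following closed walks, with steps from a point to itself omitted:

1. ${\rm lap}(u,v)$ for every link $(u,v)$;
2. ${\rm lap}(s_i)$ and ${\rm lap}(t_i)$ for every $i$;
3. $W$ copies of ${\rm lap}(\emptyset)$;
4. for all distinct $\phi,\psi\in X$, $w_{\phi\psi}$ copies of the walk that visits $\eta_k,\phi,\psi,\eta_0$ in each of the copies $J,J-1,\dots,1$, and then returns from $y_0$ to $y_L$.

These walks cover all points and all contain $y_L$, so the support is strongly connected. There are at most $10W$ walks, each with at most $4L$ steps. Hence $|w^*|\le80W^2h$.

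*The metric.* Give the return step $(y_0,y_L)$ length 1. Give the other steps of the walks of type 4 their lengths under $\mu$, and give all remaining steps length 0. Let $\mu^*$ be the resulting shortest-path metric. Since $\mu(\eta_k,\phi)=\mu(\psi,\eta_0)=0$,
$$\mu^*\cdot w^*\le10W+J\,\mu\cdot w\le10W+18L/h\le46W.\tag{13}$$

We claim that $\mu^*(s_i^l,t_i^l)\ge1$ for all $i$ and $l$. Suppose that the spine step between $y_{l-1}$ and $y_l$ lies between $\eta_{j-1}$ and $\eta_j$ in copy $q$. Define a potential as follows:

- it is 0 on $y_0,\dots,y_{l-1}$, on the crowns before $l$ and on the copies before $q$;
- it is 1 on $y_l,\dots,y_L$, on the crowns after $l$ and on the copies after $q$;
- it is $\phi(j)$ at the point $\phi$ of copy $q$;
- in crown $l$, it is 0 at the points reachable from $s_i^l$ by links, and 1 elsewhere.

These rules agree at identified points, and no step raises the potential by more than its length. The potential is 0 at $s_i^l$ and 1 at $t_i^l$, which proves the claim.

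*The closed walk.* Let $C$ be the concatenation of ${\rm lap}(s_i,t_i)$ for $i=1,\dots,W$. By the claim,
$$\mu^*\cdot C\ge WL\ge W^2h.\tag{14}$$

We now show that $C[r]\le2w^*[r]$ for every ranking $r$. The steps of $C$ other than the steps $(s_i^l,t_i^l)$ occur, with at least the same multiplicities, in the walks of type 2. They contribute at most $w^*[r]$.

It remains to charge the ascending steps $(s_i^l,t_i^l)$ to distinct ascents of $w^*$. By Lemma 4, all but one of them in each crown can be charged to walks of type 1. Consider the remaining one in crown $l$, if there is any. If $(s_i^l,y_{l-1})$ or $(y_l,t_i^l)$ ascends, charge it to a walk of type 2. Otherwise,
$$r(y_{l-1})\le r(s_i^l)<r(t_i^l)\le r(y_l),$$
and we call $l$ *unpaid*.

Consider the part of the spine spanned by one copy of $X$. It has at most $\Delta\le W$ unpaid indices. If some step $(y_l,y_{l-1})$ in this part ascends, the $W$ walks of type 3 pay for all of them. Otherwise, $r(y_l)$ is non-decreasing in $l$ throughout the part. An unpaid index between $\eta_{j-1}$ and $\eta_j$ then forces $r$ to separate $j$, and there are at most $d_j$ such indices. By (8), the walks of type 4 pay for them within this copy.

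Thus $\mu^*$, $2w^*$ and $C$ form a template, and $27|2w^*|\le4320W^2h\le n$. Lemma 2, together with (13) and (14), gives an instance with
$$z_3=z_4={\rm OPT}\ge W^2h,\qquad z_{\rm TM}\le368W.$$
Since $Wh=\Omega(\gamma(n))$, the theorem follows. $\square$

We remark that the factor $\sqrt n$ does not depend on Lemma 3. Taking $h=k=J=1$, $X=\{\eta_0,\eta_1\}$, $d_1=w_{\eta_0\eta_1}=W$ and $w_{\eta_1\eta_0}=0$ in the same proof gives fully explicit instances, with costs in $\{0,1\}$ and ratio $\Omega(\sqrt n)$.

Combining Theorem 4 with Proposition 1, we obtain:

**Corollary 1** *Over chain instances with $n$ nodes, metric costs and ${\rm OPT}>0$, the worst-case value of each of the ratios*
$$\frac{z_3}{z_{\rm OM}},\qquad\frac{z_3}{z_{\rm TM}},\qquad\frac{\rm OPT}{z_{\rm OM}},\qquad\frac{\rm OPT}{z_{\rm TM}}$$
*is $\Theta(\sqrt{n\log\log n})$, whereas ${\rm OPT}/z_3$ is bounded by a constant.*

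The instances of Theorem 4 have ${\rm OPT}=c\cdot D$. So the factor in Theorem 3 is also best possible, even for points that satisfy all TM inequalities.

### 4.4 Symmetric costs

For symmetric metrics, Lemma 2 lets us transfer the classical arguments for undirected flows (see [20]).

**Proposition 2** *For symmetric metrics, Theorem 3 and Corollary 1 hold with $\log n$ in place of $\gamma(n)$.*

**Proof.** Take $\nu$ from Theorem 2. An undirected cut metric is the sum of two oriented multicuts. So, in the setting of Theorem 3,
$$\mu\cdot d\le\nu\cdot d\le\nu\cdot x\le O(\log n)\,\mu\cdot x.$$
Proposition 1 then gives the upper bounds on the ratios.

For the lower bound, take a cubic expander on $N$ points, in which each set $S$ with $|S|\le N/2$ has at least $\varepsilon|S|$ boundary edges. These exist for a fixed $\varepsilon>0$ and all large even $N$. Let $\mu$ be its graph metric, and let $w$ put $\lceil4/\varepsilon\rceil$ on both orientations of every edge.

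A ball of radius $\lfloor\log_2N\rfloor-3$ contains fewer than $N/2$ points. By Dirac's theorem, some cyclic order $C$ of the points has all its steps longer than this radius.

Given a ranking $r$, let $N'$ be the number of points outside a largest class of equal rank. Then $C[r]\le2N'$. At least $\varepsilon N'/2$ edges join different classes, so $w[r]\ge2N'$. We therefore have a template with $\mu\cdot w=|w|=O(N)$ and $\mu\cdot C=\Omega(N\log N)$. Apply Lemma 2 with $N=\Theta(n)$. $\square$

Table 1 collects the integrality ratios.

| relaxation | symmetric costs | asymmetric costs |
|---|---|---|
| OM inequalities | $\Theta(\log n)$ | $\Theta(\sqrt{n\log\log n})$ |
| TM inequalities | $\Theta(\log n)$ | $\Theta(\sqrt{n\log\log n})$ |
| MCF3, MCF4 | $\Theta(1)$ | $\Theta(1)$ |

Table 1: Worst-case integrality ratios on chain instances with metric costs.

## 5 Extension to the CSOP

In the capacitated case, the same loss occurs already relative to the weakest flow model.

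**Theorem 5**

*(a) For any CSOP instance, a point $x\ge0$ that satisfies the degree equations and the OM and FCOM inequalities satisfies $\mu\cdot d\le O(\gamma(n))\,Q\,\mu\cdot x$ for every metric $\mu$.*

*(b) For every sufficiently large $n$, there is a CSOP instance with $n$ nodes, metric costs, $Q=1$ and ${\rm OPT}>0$ on which MCF1C is exact, but some $x\ge0$ of cost $O({\rm OPT}/\gamma(n))$ satisfies the degree equations and all TM, FCOM and multistar inequalities.*

**Proof.** For (a), apply Theorem 3 to $d/Q$.

For (b), take the instance of Theorem 4 and the point $x$ from the proof of Lemma 2. Give weight 1 to the arcs of the chain and weight 0 to all other precedences, and set $Q=1$. Every feasible SOP path carries exactly one unit at all times, so the feasible paths are unchanged. By (4) with $\mu=c$, MCF1C is exact. The point $x$ satisfies the TM inequalities, and hence the FCOM inequalities.

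It remains to check (5) for a given set $S$. The contribution of a chain arc $(p_{i-1},p_i)$ to its right-hand side is:

- 1, if $p_{i-1}\in S$ and $p_i\notin S$;
- $x(A(\{p_{i-1}\},S))$, if both ends are outside $S$;
- $x(A(V\setminus S,\{p_i\}))$, if both ends are in $S$;
- 0, otherwise.

In each case, this is at most the probability that the section $p_{i-1},f_{u_{i-1}},f_{u_i},p_i$ of the random walk in Lemma 2 has a step leaving $S$. Now rank $S$ at 0 and $V\setminus S$ at 1. By (7), the expected number of steps leaving $S$ is at most $x(A(S,V\setminus S))$. This proves (5). $\square$

## 6 Conclusion

Passing from the metric inequalities of MCF3 to oriented multicuts loses a factor of order exactly $\sqrt{n\log\log n}$ in the worst case. The loss appears with a single chain, where the flow model has a bounded integrality ratio. Neither node deletion nor better right-hand sides can reduce its order. A cutting-plane method with the same worst-case guarantee as MCF3 must therefore use left-hand sides of a different shape.

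Our results are asymptotic, with large constants, and do not predict behaviour on benchmark instances. Also, for general precedences, Theorem 3 compares individual inequalities. We have bounded the ratio $z_3/z_{\rm TM}$ from above only for chain instances, and it would be interesting to know whether many interacting chains can make it larger. Finally, the crowns suggest studying the inequalities (1) for the 0/1 metrics defined by partial orders, since one such inequality closes the whole gap in our explicit $\Omega(\sqrt n)$ examples.
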